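# The optimal error of fast approximations of random orthogonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a Haar random $d\times d$ orthogonal matrix can be approximated, in the Frobenius norm, by a product of $g$ extended Givens transformations. Throughout the range $d\ll g\ll d^2$, the optimal error is asymptotically an explicit function of $g\log(gd)/d^2$, with matching constants in the upper and lower bounds. The main tool is a growth theorem for subsets of the orthogonal group. When $g$ is nearly linear in $d$, a simple greedy algorithm attains the optimum.

## 1 Introduction

A product of $g$ plane rotations or reflections can be applied to a vector in $6g$ operations. Such products are therefore natural substitutes for dense orthogonal matrices, and one would like to know what accuracy a given $g$ can achieve. Let $\mathcal F_g$ be the set of these products, let $U$ be Haar distributed on the orthogonal group $\mathbb O(d)$, and put
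$$\mathcal E_d(g)=\frac1{2d}\,\mathbb E\min_{V\in\mathcal F_g}\|U-V\|_F^2 .$$
An approximation chosen without looking at $U$ has normalized error $1$.

Rusu and Rosasco [1, Theorem 3] bound $\mathcal E_d(g)$ by stopping a QR factorization early. For $g=o(d^2)$ their bound has the form $1-\Theta(d^{-1/2}+g/d^2)$, and they ask for stronger guarantees. In the other direction, Frerix and Bruna [2] use a covering argument to show that $o(d^2/\log d)$ rotations cannot give a small fixed error. Mixing bounds for Kac's walk, from Oliveira [3] to the recent $O(d^2)$ bound of Jiang [4], also yield approximations by products of rotations, but with at least quadratically many factors. For the analogous exact problem over $\mathbb F_2$, the optimal order $d^2/\log d$ is due to Patel, Markov and Hayes [5].

We find the whole trade-off, including its constants. If $g/d\to\infty$ and $g=o(d^2)$, then
$$\mathcal E_d(g)=\mathcal D\!\left((1+o(1))\frac{g\log(gd)}{d^2}\right),\qquad 
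\mathcal D(t)=\begin{cases}1-\sqrt t,&0\le t\le\frac14,\\[2pt] \frac12e^{1/2-2t},&t\ge\frac14 .\end{cases}\tag{1}$$

The lower bound refines the argument of [2], using the normal form of Cartier and Foata [6] and a random rounding of the angles. The function $\mathcal D$ describes the volume of a ball in $\mathbb O(d)$. Its two branches are the two phases of the Gross–Witten model [7], and we obtain the uniform estimate we need from the Killip–Nenciu representation [8].

The upper bound is the main contribution. We show that if a set of orthogonal matrices is far from equidistributed, then multiplying it by short products increases its volume almost as fast as counting allows. One step is a quantitative relative of Eaton's characterization of spherical distributions by conditional means [9]. We also use the mixing of Kac's walk on the sphere [10] and the randomized Hadamard transform of Ailon and Chazelle [11].

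Section 2 fixes notation and gives the greedy algorithm, Section 3 states the bounds, and Section 4 lists what remains open. The proofs are in the supplementary materials.

## 2 The problem and a greedy algorithm

### 2.1 The building blocks

Following [1], an *extended Givens transformation* acts as an element of $\mathbb O(2)$ on two coordinates and fixes the others. The identity is one of them, so the compact sets $\mathcal F_g$ increase with $g$. Every signed permutation matrix lies in $\mathcal F_d$. Since $\|U-V\|_F^2=2d-2\operatorname{tr}(V^TU)$, we have
$$\mathcal E_d(g)=1-\frac{\mathbb E\,\Phi_g(U)}d,\qquad \Phi_g(U)=\max_{V\in\mathcal F_g}\operatorname{tr}(V^TU).$$

We write $u_i,v_i,y_i$ for the rows of $U,V,Y$, and $\operatorname{vol}$ for the Haar probability measure. The nuclear norm is $\|\cdot\|_*$ and the largest absolute entry is $\|\cdot\|_{\max}$. Logarithms are natural, and $c,C$ denote positive absolute constants.

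### 2.2 The greedy algorithm

The truncated QR factorization of [1] spends its budget on matching about $g/d$ vectors exactly. The following variant spreads the budget over all rows and uses only the largest coordinates of each.

> **Algorithm 1. Sparse elimination.**
>
> **Input:** $U\in\mathbb O(d)$ and $g\ge d$. **Output:** $V\in\mathcal F_g$.
>
> Set $V=I$ and $\ell=\lfloor g/d\rfloor$. For $k=1,\dots,d-1$:
> 1. Let $z_j=\langle u_k,v_j\rangle$ for $j\ge k$.
> 2. Select the $\min(\ell,d-k)$ indices $j>k$ with the largest $|z_j|$.
> 3. For each selected $j$, rotate rows $k$ and $j$ of $V$ so that $(z_k,z_j)$ becomes $\big((z_k^2+z_j^2)^{1/2},0\big)$.
>
> Finally, change the sign of $v_d$ if $\langle u_d,v_d\rangle<0$.

**Remark 1 (Cost of Algorithm 1).** At most $(d-1)\ell+1\le g$ factors are used. Maintaining the matrix $VU^T$ gives running time $O(dg)$.

## 3 Analysis of the approximation error

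All limits are taken as $d\to\infty$, with $g=g(d)$.

**Theorem 1 (A bound for nearly linear budgets).** *Fix $0<\eta<1/20$. Suppose that $g/d\to\infty$ and $g\le d^{1+8\eta}$. For large $d$, the output of Algorithm 1 obeys*
$$\mathbb E\|U-V\|_F^2\le 2d-2(1-8\eta)\sqrt{2g\log d}.$$

**Theorem 2 (The sharp general bound).** *Suppose that $g/d\to\infty$ and $g=o(d^2)$, and set $\tau=g\log(gd)/d^2$. For every fixed $0<\epsilon<1$ and all large $d$,*
$$\mathcal D((1+\epsilon)\tau)\le\mathcal E_d(g)\le\mathcal D((1-\epsilon)\tau).$$

The table compares the resulting values of $\mathbb E\min_V\|U-V\|_F^2$ with the earlier upper bound. Here $\alpha>0$ and $0<\beta<1$ are fixed.

| Budget $g$ | Upper bound of [1] | Value given by Theorem 2 |
|---|---|---|
| $\alpha d\log d$ | $2d-\Theta(\sqrt d)$ | $2d-(2\sqrt{2\alpha}+o(1))\sqrt d\,\log d$ |
| $d^{1+\beta}$ | $2d-\Theta(\sqrt d+d^\beta)$ | $2d-(2+o(1))\sqrt{(2+\beta)\,g\log d}$ |
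| $\alpha d^2/\log d$ | $(2-o(1))\,d$ | $(2\mathcal D(3\alpha)+o(1))\,d$ |

In particular, for fixed $0<\varepsilon\le1$, the least budget that gives mean squared error $\varepsilon^2d$ is
$$g=\left(\frac1{12}+\frac13\log\frac1\varepsilon+o(1)\right)\frac{d^2}{\log d}.$$
For $d\ll g\le d^{1+o(1)}$, the two theorems show that Algorithm 1 achieves a fraction $1-o(1)$ of the best possible reduction in error. This includes the regime $g\asymp d\log d$ that motivates [1].

**Remark 2 (The contribution of one factor).** Each factor contributes $\frac12\log(gd)$ to the logarithm of the covering number of $\mathcal F_g$. Its pair of indices accounts for only $\log d$, because factors on disjoint pairs commute. Its angle accounts for $\frac12\log(g/d)$. Theorem 2 says that both contributions can be used in full.

### 3.1 Growth of sets under short products

For larger budgets, the upper bound in Theorem 2 comes from the next result.

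**Theorem 3 (Volume growth).** *Fix $0<\eta<1/20$, let $d\ge d_0(\eta)$, and set*
$$K=d-\lceil d^{1-\eta}\rceil,\qquad m=\lceil d^{1+\eta}\rceil,\qquad m'=m+\lceil d\log^3d\rceil .$$
*Let $A\subset\mathbb O(d)$ be a compact set of positive volume, invariant under row permutations, and let $Y$ be uniform on $A$. Let $f:\mathbb O(d)\to\mathbb R$ depend only on the first $K$ rows and be $1$-Lipschitz for the nuclear norm. If*
$$\mathbb Ef(Y)\ge\mathbb Ef(U)+\delta d\quad\text{with}\quad\delta\ge d^{-1/2+3\eta},$$
*then*
$$\operatorname{vol}(\mathcal F_{m'}A)\ge\big(\delta d^{3/2-7\eta}\big)^m\operatorname{vol}(A).$$

The proof shows that, after a cheap change of basis, some rows of $Y$ predict other rows with correlation of order $\delta$. If the predicted rows are then mixed by $m$ small rotations, the indices and angles can be read off by comparing the result with the predictions. Different choices of rotations therefore give disjoint copies of a large part of $A$.

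### 3.2 Other forms of the error

**Remark 3 (Positive diagonal).** In [1], the signs of $U$ are first adjusted so that its diagonal is positive. Sign matrices lie in $\mathcal F_d$, so the normalized error in that model lies between $\mathcal E_d(g+d)$ and $\mathcal E_d(g-d)$. Theorem 2 thus holds for it unchanged.

**Remark 4 (Typical error).** The function $\Phi_g$ is $\sqrt d$-Lipschitz for the Frobenius norm, and it changes by at most $2$ when a row changes sign. By fact (a) of the supplement, $\min_V\|U-V\|_F^2$ has standard deviation $O(1)$. So (1) also describes the error for a typical $U$.

## 4 Conclusions

Formula (1) gives the optimal trade-off between accuracy and the number of Givens factors for a random orthogonal matrix, for all budgets that are superlinear and subquadratic. It does not give sharp asymptotics at the endpoints $g\asymp d$ and $g\asymp d^2$, and it does not treat the weighted problem that arises in PCA. Beyond $g=d^{1+o(1)}$, the sharp upper bound is an existence result. We do not know whether a polynomial-time algorithm can attain it.

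## Supplementary materials

We use five published results.

**(a) Concentration** [12, Theorem 5.17]. On either component of $\mathbb O(d)$, $d\ge3$, a function that is $L$-Lipschitz for the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cds^2/L^2}$. If the two means agree, the same holds on $\mathbb O(d)$.

**(b) Chaining** [13, Corollary 2.2.8]. If a continuous process $X$ has subgaussian increments for a metric with covering numbers $N(\cdot)$, then
$$\mathbb E\sup_{\operatorname{dist}(s,t)\le\epsilon}|X_s-X_t|\le C\int_0^\epsilon\sqrt{\log N(x)}\,dx.$$

**(c) Sudakov–Fernique** [14, Theorem 7.2.11]. If centered jointly Gaussian variables $X_1,\dots,X_q$ satisfy $\mathbb E(X_i-X_j)^2\ge2\sigma^2$ for $i\ne j$, then comparison with independent variables gives $\mathbb E\max X_i\ge(1-o(1))\sigma\sqrt{2\log q}$ as $q\to\infty$.

**(d) Hypercontractivity** [15, Theorem 9.21]. A polynomial $p$ of degree two in independent random signs satisfies $\|p\|_{L^q}\le(q-1)\|p\|_{L^2}$ for $q\ge2$.

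**(e) Kac's walk** [10, Theorem 1]. The walk on the unit sphere of $\mathbb R^n$ that rotates a uniform coordinate pair by a uniform angle has worst-case total variation mixing time $O(n\log n)$. Iterating this bound, for large $n\le d$ there is a random product of $O(d\log^2d)$ rotations in $\mathbb O(n)$ each of whose rows is within $1/d$ of uniform in total variation.

We first prove three lemmas.

**Lemma 1 (Covering numbers).** *For $g\ge d$ and $0<\epsilon\le1$, the set $\mathcal F_g$ contains a net $\mathcal N$ of Frobenius radius $\epsilon\sqrt d$ with*
$$\log\#\mathcal N\le\tfrac g2\log(gd)+g\log(C/\epsilon).$$

**Proof.** Give each factor of a product a level: one plus the largest level of an earlier factor that shares an index with it, or $1$ if there is none. Sorting by level exchanges only commuting factors, and the pairs within a level are disjoint.

In each pair of level $s+1$, mark an index that also occurs at level $s$. In each pair of level $1$, mark either index. The marks at level $1$ are described by $d$ bits. Once the $n_s$ pairs of level $s$ are known, the marks at level $s+1$ are described by $2n_s$ bits. Each marked index has at most $d$ possible partners. Hence $2^{d+2g}d^g$ sequences of pairs suffice to represent all of $\mathcal F_g$.

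Each factor $G$ is a rotation by an angle $\theta$, possibly composed with one sign change. Let $q=\lceil2\pi\sqrt{2g/d}/\epsilon\rceil$ and $h=2\pi/q$. Round each $\theta$ independently to one of the two neighbouring multiples $\theta'$ of $h$, with probabilities chosen so that $\mathbb E\sin(\theta'-\theta)=0$. The rounded factor satisfies
$$\|\mathbb EG'-G\|_*=2\big(1-\mathbb E\cos(\theta'-\theta)\big)\le h^2 .$$
The matrices $\mathbb EG'$ are contractions. By independence and telescoping, the rounded product $V'$ satisfies $\|\mathbb EV'-V\|_*\le gh^2$. Thus
$$\mathbb E\|V-V'\|_F^2=2\operatorname{tr}\big(V^T(V-\mathbb EV')\big)\le2gh^2\le\epsilon^2d.$$
So the rounded products form a net, and there are at most $2^{d+2g}(2dq)^g$ of them. ∎

**Lemma 2 (Volume of a ball).** *Let $\mathcal B_t=\{Z\in\mathbb O(d):\operatorname{tr}Z\ge(1-\mathcal D(t))d\}$. Uniformly over $t>0$ with $\mathcal D(t)\ge1/d$,*
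$$\log\operatorname{vol}(\mathcal B_t)=-\tfrac12td^2+O(d\log d).$$

**Proof.** Let $a_0,\dots,a_{d-1}$ be independent, with $a_j$ the first coordinate of a uniform unit vector in $\mathbb R^{j+1}$. Set $a_d=1$. As in [8], $\operatorname{tr}U$ has the law of $\sum_{j=1}^da_{j-1}a_j$.

To see this, let $T_n(b)=\operatorname{tr}(\operatorname{diag}(b,1,\dots,1)U_n)$ with $U_n$ Haar on $\mathbb O(n)$. Write $U_n=Q(1\oplus U_{n-1})$, where $Q$ is the plane rotation taking $e_1$ to the first column of $U_n$. Then $U_{n-1}$ is Haar and independent of $Q$. With $a_{n-1}=Q_{11}$, the lower right block of $Q$ is symmetric with eigenvalues $a_{n-1},1,\dots,1$. By conjugation invariance, $T_n(b)$ has the law of $ba_{n-1}+T_{n-1}(a_{n-1})$. The claim follows by induction.

For $1\le j<d$, the variable $b_j=1-a_j^2$ has law $\mathrm{Beta}(j/2,1/2)$. Its density divided by $x^{j/2-1}$ is increasing and at least $1/\pi$. Hence
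$$\tfrac2{\pi j}\,w^{j/2}\le\mathbb P(b_j\le w)\le w^{j/2}\qquad(0<w\le1).\tag{2}$$

Put $\Delta=\mathcal D(t)$ and $\gamma(x)=\min(1,x/\lambda)$, where $\lambda=2\sqrt t$ if $t\le1/4$ and $\lambda=1/(2\Delta)$ otherwise. Then $\lambda\le d$, and direct integration gives
$$\int_0^1\gamma=\Delta,\qquad\int_0^1x\log\gamma(x)\,dx=-t,\qquad\int_0^1\log\gamma\ge-1-\log d .$$
Let $I_j=((j-1)/d,j/d]$.

*Lower bound.* Let $\gamma_j$ be the mean of $\gamma$ on $I_j$. These means are nondecreasing in $j$. If all $a_j\ge0$ and $b_j\le\gamma_j$ for $1\le j<d$, then $a_{j-1}a_j\ge1-\gamma_j$ for all $j\le d$, so the trace is at least $(1-\Delta)d$. By (2) and Jensen's inequality, the log-probability of this event is at least
$$\sum_{j\le d}\tfrac j2\log\gamma_j-O(d\log d)\ge\tfrac d2\int_0^1(xd+1)\log\gamma(x)\,dx-O(d\log d)=-\tfrac12td^2-O(d\log d).$$

*Upper bound.* The inequality $2a_{j-1}a_j\le a_{j-1}^2+a_j^2$ shows that the trace is at most $d-\sum b_j$. So $\sum b_j\le\Delta d$ on $\mathcal B_t$. Round each $b_j$ up to a positive multiple $w_j$ of $d^{-2}$, set $w_d=d^{-2}$, and let $w(x)=w_j$ on $I_j$. There are at most $d^{2d}$ outcomes, and those arising from $\mathcal B_t$ satisfy $\int w\le\Delta+d^{-2}$.

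Since $\gamma(x)$ maximizes $x\log w-\lambda w$ over $0<w\le1$, each such outcome has $\int x\log w(x)\,dx\le-t+\lambda d^{-2}$. By (2), its log-probability is at most
$$\sum_{j<d}\tfrac j2\log w_j\le\tfrac{d^2}2\int_0^1x\log w(x)\,dx+d\log d\le-\tfrac12td^2+O(d\log d).$$
Summing over the outcomes finishes the proof. ∎

**Lemma 3 (Products of small rotations).** *Fix an order on the pairs $e\subset\{1,\dots,r\}$. Let $G(\theta)=\prod_eR_e(\theta_e)$, where $R_e(\theta_e)$ rotates the pair $e$ by $\theta_e$. Let $\Omega$ be the set of $\theta$ with $\sum_{e\ni i}|\theta_e|\le1/12$ for every $i$. For $\theta,\theta'\in\Omega$, every row of $G(\theta)$ has $\ell_1$ norm at most $6/5$, and*
$$\|G(\theta)-G(\theta')\|_{\max}\ge\tfrac12\|\theta-\theta'\|_\infty .$$

**Proof.** Absolute values and inequalities of matrices are entrywise. Let $B_e$ have the value $|\theta_e|$ in the four positions $e\times e$ and zeros elsewhere, so that $|R_e(\theta_e)-I|\le B_e$. The symmetric matrix $B=\sum_eB_e$ has row sums at most $1/6$. Expanding any subproduct $L$ of $G(\theta)$ gives $|L-I|\le E:=\sum_{s\ge1}B^s$. The row and column sums of $E$ are at most $1/5$, which proves the first claim.

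Write $R_e(\theta_e)=\exp(\theta_eX_e)$. Then $\partial G/\partial\theta_e=L_eX_eL_e'$ for two subproducts $L_e,L'_e$. Let $W=\sum_e(\theta_e-\theta'_e)X_e$, so that $\|W\|_{\max}=\|\theta-\theta'\|_\infty$. The segment from $\theta'$ to $\theta$ stays in $\Omega$, and the derivative along it satisfies
$$|\dot G-W|\le E|W|+|W|E+E|W|E .$$
Each entry on the right is at most $\frac{11}{25}\|W\|_{\max}$. Integrating proves the second claim. ∎

**Proof of Theorem 1.** Step $k+1$ fixes the row $v_{k+1}$, and its contribution $\langle u_{k+1},v_{k+1}\rangle$ to $\operatorname{tr}(V^TU)$ is nonnegative. We bound its mean when $n=d-k\ge\eta d$.

Just before this step, $V$ is a function of $u_1,\dots,u_k$. Let $\Pi$ be the projection onto their orthogonal complement, and let $\Gamma_{ij}=\langle\Pi v_i,\Pi v_j\rangle$ for $i,j>k$. Then $0\preceq\Gamma\preceq I$ and
$$\operatorname{tr}\Gamma=\sum_{i,j>k}\langle u_i,v_j\rangle^2 .$$
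For a fixed orthogonal $V$, the right side has mean $n^2/d$ on both components of $\mathbb O(d)$. It is $2\sqrt d$-Lipschitz in each of $U$ and $V$. Apply (a), with deviation $\eta^3d/2$, at every point of the net of Lemma 1 with $\epsilon=\eta^3/4$. This net has $e^{o(d^2)}$ points. So with probability $1-o(1)$ the sum is at least $n^2/d-\eta^3d$ for all $V\in\mathcal F_g$ at once, and in particular
$$\operatorname{tr}\Gamma\ge(1-\eta)n^2/d.\tag{3}$$

Condition on values of $u_1,\dots,u_k$ for which (3) holds. Since $\Gamma_{jj}\le1$, at least $\eta^3d$ indices satisfy $\Gamma_{jj}\ge(1-2\eta)n/d$. Each row of $\Gamma$ has norm at most $1$, so it has at most $\eta^{-4}$ entries exceeding $\eta^2$ in absolute value. We can therefore greedily select at least $\eta^7d/2$ of these indices so that any two satisfy $|\Gamma_{ij}|\le\eta^2\le\eta n/d$. Any two selected indices then have
$$\|\Pi v_i-\Pi v_j\|_2^2\ge2(1-3\eta)n/d .$$
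As $\ell\le d^{8\eta}$, we can form $\ell$ disjoint groups of selected indices, each of size at least $d^{1-9\eta}$.

The row $u_{k+1}$ has the conditional law of $z/\|z\|_2$, with $z$ standard Gaussian in the range of $\Pi$. The norm $\|z\|_2$ is independent of the direction and has mean at most $\sqrt n$. By (c), the expected maximum of $\langle u_{k+1},v_j\rangle$ over a group is at least
$$(1-o(1))\sqrt{2(1-3\eta)(1-9\eta)(\log d)/d}\ \ge\ (1-7\eta)\sqrt{2(\log d)/d}.$$
The contribution of the step is at least the Euclidean norm of these $\ell$ maxima, and so at least $\ell^{-1/2}$ times their sum. There are at least $(1-\eta)d$ steps with $n\ge\eta d$, and $d\ell=(1-o(1))g$. Hence
$$\mathbb E\operatorname{tr}(V^TU)\ge(1-o(1))(1-\eta)(1-7\eta)\sqrt{2g\log d}\ge(1-8\eta)\sqrt{2g\log d}.\qquad∎$$

**Proof of Theorem 3.**

*Step 1: one row is biased.* Replace $f(X)$ by an average of $f(XW)$ over a smooth probability density concentrated near $W=I$. This keeps the Lipschitz bound and the dependence on the first $K$ rows only. So we may assume that $f$ is smooth and that $\mathbb Ef(Y)-\mathbb Ef(U)\ge\delta d/2$.

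Let $f_k(X)$ be the average of $f((I_k\oplus Q)X)$ over Haar $Q\in\mathbb O(d-k)$. This is a smooth function of the first $k$ rows, and it is $1$-Lipschitz for the nuclear norm. Since $f_0=\mathbb Ef(U)$ and $f_K=f$, some $k<K$ satisfies
$$\mathbb Ef_{k+1}(Y)-\mathbb Ef_k(Y)\ge\delta/2.$$

For unit vectors $u\perp y_1,\dots,y_k$, set $\phi(u)=\frac12f_{k+1}(y_1,\dots,y_k,u)$. We suppress the dependence on the first $k$ rows. If $u,u'$ are two such vectors, a plane rotation $R$ takes $u$ to $u'$, fixes $y_1,\dots,y_k$, and has $\|R-I\|_*=2\|u-u'\|_2$. Applying $R$ to all rows shows that $\phi$ is $1$-Lipschitz. In particular its spherical gradient has norm at most $1$. If $w$ is uniform on this sphere given $Y$, then
$$\mathbb E\phi(y_{k+1})-\mathbb E\phi(w)\ge\delta/4.\tag{4}$$

*Step 2: many rows can be predicted.* Put $n=d-k\ge d^{1-\eta}$, and let $r$ be a power of two with $n/4<r\le n/2$. Split the last $n$ rows of $Y$ into a block $Y'$ of $r$ rows and a block $Y''$ of $n-r$ rows. For $S'\in\mathbb O(r)$, $S''\in\mathbb O(n-r)$ and $1\le i\le r$, define
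$$p_i=\cos\vartheta\,(S'Y')_i+\sin\vartheta\,(S''Y'')_i,\qquad x_i=-\sin\vartheta\,(S'Y')_i+\cos\vartheta\,(S''Y'')_i ,$$
where the subscript selects a row. Let $h(S',S'',\vartheta)=\frac1r\sum_i\mathbb E_Y\phi(p_i)$. Then
$$\partial_\vartheta h=\frac1r\sum_i\mathbb E_Y\langle x_i,\nabla\phi(p_i)\rangle .$$

Draw $S'$ and $S''$ as in (e), independently of each other and of $Y$. Set $h_1(\vartheta)=\mathbb Eh(I,S'',\vartheta)$ and $h_2(\vartheta)=\mathbb Eh(S',S'',\vartheta)$. These functions have three properties.

- We have $h_1(0)=\mathbb E\phi(y_{k+1})$, because the rows of $Y$ are exchangeable.
- We have $h_1(\pi/2)=h_2(\pi/2)$, because $S'$ plays no role in $p_i$ at that angle.
- Some $\alpha\in[0,\pi/2]$ has $h_2(\alpha)\le\mathbb E\phi(w)+4/d$.

For the third, write $w=\cos\alpha\,w'+\sin\alpha\,w''$. Here $w'$ and $w''$ are independent uniform unit vectors in the row spaces of $Y'$ and $Y''$, and $\alpha$ is an independent random angle. Replacing $(w',w'')$ by $((S'Y')_i,(S''Y'')_i)$ changes the conditional law given $Y$ by at most $2/d$ in total variation. The oscillation of $\phi$ is at most $2$, so averaging over $\alpha$ gives the claim.

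By (4) and the mean value theorem, $|h_1'|$ or $|h_2'|$ is somewhere at least $(\delta/4-4/d)/\pi\ge\delta/16$. We can therefore fix $\vartheta$ and deterministic $S',S''$, each a product of $O(d\log^2d)$ rotations, with $|\partial_\vartheta h|\ge\delta/16$. Let $\sigma$ be the sign of this derivative.

These choices define a fixed $T\in\mathcal F_{O(d\log^2d)}$ such that the first $k+2r$ rows of $TY$ are
$$y_1,\dots,y_k,\quad p_1,\dots,p_r,\quad x_1,\dots,x_r.$$
For an arbitrary $X\in\mathbb O(d)$, give the same names to the rows in these positions, and define an $r\times r$ matrix by
$$M(X)_{ij}=\sigma\langle x_i,\nabla\phi(p_j)\rangle .$$
Let $\mathbb O(r)$ act on the rows $x_1,\dots,x_r$. This action leaves the vectors $\nabla\phi(p_j)$ unchanged, so
$$M(GX)=G\,M(X)\qquad\text{for all }G\in\mathbb O(r).\tag{5}$$
By Bessel's inequality, every column of $M(X)$ has norm at most $1$. The variable $\mu=\frac1r\operatorname{tr}M(TY)$ is thus at most $1$, and its mean is at least $\delta/16$. Hence $\mathbb P(\mu\ge\delta/32)\ge\delta/32$.

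*Step 3: flattening.* For fixed $Y$, the matrix $N=M(TY)-\mu I$ has trace zero and $\|N\|_F\le\sqrt r$. Let $H$ be the normalized Walsh–Hadamard matrix of order $r$, which is a product of $\frac r2\log_2r$ extended Givens transformations. Let $J$ be diagonal with independent random signs $s_i$. Then
$$(HJNJH^T)_{ab}=\sum_iH_{ai}H_{bi}N_{ii}+\sum_{i\ne j}H_{ai}H_{bj}N_{ij}s_is_j .$$
The second sum has $L^2$ norm at most $\sqrt{2/r}$. Apply (d) with $q=\lceil4\log d\rceil$, then Markov's inequality and a union bound. With probability at least $3/4$, the second sum is at most $Cr^{-1/2}\log d$ in absolute value for all $a,b$. The first sum vanishes for $a=b$, and it is always at most $\max_i|N_{ii}|$ in absolute value.

One such conjugation therefore makes the diagonal small, while preserving the trace and the Frobenius norm. A second, independent one makes every entry small. With $S=HJ_2HJ_1$, we obtain
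$$\|SNS^T\|_{\max}\le\zeta:=2Cr^{-1/2}\log d$$
with probability at least $1/2$.

By Fubini's theorem we can fix $S$ so that this bound and $\mu\ge\delta/32$ both hold on at least a fraction $\delta/64$ of $A$. Now divide $[\delta/32,1]$ into intervals of length at most $\zeta$, and keep the one that contains $\mu$ most often on this part of $A$. We get a number $\mu_0\ge\delta/32$ and a Borel set $A'\subset A$ with $\operatorname{vol}(A')\ge d^{-2}\operatorname{vol}(A)$, such that every $Y\in A'$ satisfies
$$S\,M(TY)\,S^T=\mu_0(I+N_Y),\qquad\|N_Y\|_{\max}\le\omega:=64\zeta/\delta.\tag{6}$$

*Step 4: disjoint copies.* Put $b=\lceil4m/r\rceil\le20d^{2\eta}$ and $q=\lfloor1/(60b\omega)\rfloor$. Since $1/(60b\omega)\ge c\,\delta d^{1/2-5\eta/2}/\log d$, for large $d$ we have
$$q\ge\delta d^{1/2-3\eta}\ge1.$$
Let $\Theta$ consist of the angle vectors $\theta$ whose support is a graph on $\{1,\dots,r\}$ with $m$ edges and maximum degree at most $b$, and whose nonzero entries lie in $\{5\omega,10\omega,\dots,5q\omega\}$. Then $\Theta$ is contained in the set $\Omega$ of Lemma 3.

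To count the graphs, add edges one at a time. At most $2m/b\le r/2$ vertices ever reach degree $b$, so there are always at least $\binom{r/2}2-m\ge r^2/10$ choices for the next edge. Dividing by $m!\le m^m$ gives
$$\#\Theta\ge\left(\frac{r^2q}{10m}\right)^m\ge\big(c\,\delta d^{3/2-6\eta}\big)^m .$$

The sets $G(\theta)STA'$, $\theta\in\Theta$, are pairwise disjoint. Indeed, suppose $G(\theta)STY=G(\theta')ST\tilde Y$ with $Y,\tilde Y\in A'$. Apply $M$ and multiply by $S^T$ on the right. By (5) and (6),
$$G(\theta)(I+N_Y)=G(\theta')(I+N_{\tilde Y}).$$
The first part of Lemma 3 gives $\|G(\theta)-G(\theta')\|_{\max}\le\frac{12}5\omega$. The second part gives $\|\theta-\theta'\|_\infty\le\frac{24}5\omega<5\omega$, so $\theta=\theta'$.

Each $G(\theta)ST$ is a product of $m+O(d\log^2d)\le m'$ factors. By invariance of the Haar measure,
$$\operatorname{vol}(\mathcal F_{m'}A)\ge\#\Theta\cdot d^{-2}\operatorname{vol}(A)\ge\big(\delta d^{3/2-7\eta}\big)^m\operatorname{vol}(A).\qquad∎$$

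**Proof of Theorem 2.** Fix $\eta=\epsilon/20$. The hypotheses give $\tau=o(\log d)$ and $d\log d=o(\tau d^2)$.

Let $t$ be any fixed positive multiple of $\tau$. Then $\mathcal D(t)=d^{-o(1)}$, so Lemma 2 applies. Also $1-\mathcal D(t)\ge\min(\sqrt t,1/2)$. Hence $d^{-\eta}\sqrt\tau$ is negligible compared with both $\mathcal D(t)$ and $1-\mathcal D(t)$. From (1), the inverse function satisfies $|(\log\mathcal D^{-1})'(\Delta)|\le2/\min(\Delta,1-\Delta)$. Therefore
$$\mathcal D(t)+O(d^{-\eta}\sqrt\tau)=\mathcal D((1+o(1))t).\tag{7}$$

*Lower bound.* Take the net $\mathcal N$ of Lemma 1 with radius $d^{1/2-\eta}$. For large $d$ it satisfies $\log\#\mathcal N\le(1+2\eta)\tau d^2/2$. Put $t=(1+3\eta)\tau$. By Lemma 2 and a union bound,
$$\mathbb P\Big(\max_{V\in\mathcal N}\operatorname{tr}(V^TU)\ge(1-\mathcal D(t))d\Big)\le e^{-\eta\tau d^2/2+O(d\log d)}\le e^{-d}.$$

The process $V\mapsto\operatorname{tr}(V^TU)$ has mean zero on both components of $\mathbb O(d)$. By (a), it has subgaussian increments for the metric $C\|V-V'\|_F/\sqrt d$. By (b) and Lemma 1, passing from $\mathcal N$ to $\mathcal F_g$ increases the expected maximum by
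$$O\big(d^{-\eta}\sqrt{g\log d}\big)=O\big(d^{1-\eta}\sqrt\tau\big).$$
Thus $\mathcal E_d(g)\ge\mathcal D(t)-O(d^{-\eta}\sqrt\tau)$, and (7) gives $\mathcal E_d(g)\ge\mathcal D((1+4\eta)\tau)$.

*Upper bound for $g\le d^{1+8\eta}$.* Here $\tau\to0$ and $\log(gd)\le2(1+4\eta)\log d$. Theorem 1 gives
$$1-\mathcal E_d(g)\ge(1-8\eta)\sqrt{\frac{\tau}{1+4\eta}}\ge\sqrt{(1-20\eta)\tau}.$$
This is the inequality $\mathcal E_d(g)\le\mathcal D((1-\epsilon)\tau)$.

*Upper bound for $g>d^{1+8\eta}$.* Take $K,m,m'$ from Theorem 3, and set
$$t=(1-10\eta)\tau,\qquad\rho=1-\mathcal D(t),\qquad\delta=d^{-1-\eta}\sqrt g\ge d^{-1/2+3\eta},$$
$$f(X)=\max_{V\in\mathcal F_g}\operatorname{tr}\big(V^T(I_K\oplus0)X\big).$$
The function $f$ depends only on the first $K$ rows and is $1$-Lipschitz for the nuclear norm. With $J=I_K\oplus(-I_{d-K})$ we have $2f(U)\le\Phi_g(U)+\Phi_g(JU)$. Hence $\mathbb Ef(U)\le\mathbb E\Phi_g(U)$.

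Let $\mathcal P$ be the group of permutation matrices. Define
$$A_0=\mathcal P\mathcal B_t,\qquad A_{s+1}=\mathcal P\mathcal F_{m'}A_s,\qquad s_*=\left\lfloor\frac{g-2d}{m'+d}\right\rfloor .$$
These sets are compact, have positive volume, and are invariant under row permutations. For large $d$ we have $ms_*\ge(1-\eta)g$.

If $s\le s_*$, then $A_s\subset\mathcal F_{g-d}\mathcal B_t$. So for each $Y\in A_s$ there is $V\in\mathcal F_{g-d}$ with $\operatorname{tr}(V^TY)\ge\rho d$. Using $PV\in\mathcal F_g$ in the definition of $f(PY)$ shows that the average of $f(PY)$ over $P\in\mathcal P$ is at least $\rho K$. Consequently the mean of $f$ on $A_s$ is at least $\rho K$.

Suppose that $\mathbb E\Phi_g(U)\le\rho K-\delta d$. Then Theorem 3 applies to every $A_s$ with $s<s_*$. Its growth rate satisfies
$$\log\big(\delta d^{3/2-7\eta}\big)=\tfrac12\log(gd)-8\eta\log d\ge\tfrac12(1-8\eta)\log(gd).$$
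Together with Lemma 2, this yields
$$\log\operatorname{vol}(A_{s_*})\ge\big[(1-\eta)(1-8\eta)-(1-10\eta)\big]\frac{\tau d^2}2-O(d\log d)>0,$$
which is impossible for a probability measure. Hence $\mathbb E\Phi_g(U)>\rho K-\delta d$. Since $\rho\le2\sqrt\tau$ and $\delta\le d^{-\eta}\sqrt\tau$, we get
$$\mathcal E_d(g)\le1-\frac{\rho K}d+\delta\le\mathcal D(t)+O(d^{-\eta}\sqrt\tau).$$
By (7), this is at most $\mathcal D((1-11\eta)\tau)\le\mathcal D((1-\epsilon)\tau)$ for large $d$. ∎
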